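# Worst-case path length of skew-symmetrically perturbed gradient flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a skew-symmetric term to the gradient flow can improve its convergence rate. We determine how long the perturbed trajectories can be. Suppose that the perturbation is a fixed matrix of bounded operator norm, and that at least half of its singular values are bounded away from zero, uniformly in the dimension $d$. We prove that the worst-case ratio of path length to diameter, over smooth convex objectives with unrestricted condition number, is $\exp(\Theta(d^2))$ as $d\to\infty$. Without the perturbation, this ratio is at most $\exp(O(d\log d))$. The same order $\exp(\Theta(d^2))$ holds for the Euler discretization when the step size is at most a fixed fraction of its stability limit. The lower bound comes from an explicit curve on a torus, which we realize as a trajectory for a strongly convex function. The upper bound extracts more than $d$ linearly independent chords from any longer trajectory.

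**Keywords:** Convex optimization, skew-symmetric matrices, gradient flow, path length, lower bounds

## 1. INTRODUCTION

Skew-symmetric perturbation is a standard way to speed up Langevin dynamics, and its optimal effect on Gaussian targets is well understood (Hwang et al., 1993; Lelièvre et al., 2013). Futami et al. (2021) transferred the technique to convex optimization. They multiplied the gradient by $\mathrm{Id}+\alpha J$ with a fixed skew-symmetric $J$, analyzed the eigenvalues of the perturbed Hessian, and studied two discretizations. In their experiments, the perturbed trajectories also looked smoother than those of gradient descent.

This raises the question of what can be guaranteed about the trajectory itself. Path length is a natural measure because, unlike a continuous-time rate, it cannot be improved by rescaling time. The ordinary gradient flow has a guarantee that holds for every convex objective: its length is at most $\exp(O(d\log d))$ times its diameter (Manselli and Pucci, 1991). We ask for the best such guarantee for the perturbed flow.

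There are two obstacles. First, the classical proof uses the fact that the distance to every later point of the trajectory is nonincreasing. The perturbation destroys this property. Second, long trajectories cannot be obtained by rotation alone. Convexity requires the entire future of the curve to lie in a half-space determined by the current velocity, and a circle violates this requirement before it completes one turn.

We overcome both obstacles and obtain matching bounds.

First, we construct trajectories whose length is $\exp(\Omega(d^2))$ times their diameter. The construction works in large dimension for every bounded perturbation with at least $d/2$ singular values above a fixed positive threshold. The threshold may be arbitrarily small. The objective is strongly convex, depends on $J$, and has a condition number that grows with $d$. Thus the classical guarantee does not extend to the perturbed flow.

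Second, we prove the upper bound $\exp(O(d^2))$ for every fixed perturbation of bounded norm and every smooth convex objective. Both bounds also hold for the Euler discretization with steps at most a fixed fraction of the stability limit. For small steps, the upper bound extends to the Euler-leapfrog method of Futami et al. (2021).

## 2. PRELIMINARIES

This section introduces the dynamics and the geometric inequality behind our analysis.

### 2.1. Perturbed gradient flow and path length

Let $F:\mathbb R^d\to\mathbb R$ be convex and $M$-smooth, meaning that $\nabla F$ is $M$-Lipschitz. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. We consider

$$\dot x(t)=-P\nabla F(x(t)),\qquad x(0)=x_0, \tag{1}$$

and its Euler discretization

$$x_{k+1}=x_k-\eta P\nabla F(x_k), \tag{2}$$

where the fixed matrix $P$ satisfies

$$\langle Pu,u\rangle\ge\|u\|^2\ \text{ for all }u,\qquad \|P\|\le\beta. \tag{3}$$

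The skew-symmetrically perturbed gradient flow is the case $P=\mathrm{Id}+\alpha J$ with $J^\top=-J$, for which $\|P\|^2=1+\|\alpha J\|^2$. In this case we call $2/(M\|P\|^2)$ the stability limit, since Eq. (2) converges from every initial point for $F(x)=M\|x\|^2/2$ exactly when $\eta$ is below it.

For a finite piece of a trajectory, $D$ denotes its diameter and $L$ its length, that is, $\int\|\dot x\|\,dt$ or $\sum_k\|x_{k+1}-x_k\|$.

### 2.2. Geometric form of the descent property

Define

$$b(u,v)=\langle P^{-1}u,v\rangle,\qquad |u|^2=b(u,u).$$

Eq. (3) gives $\|P^{-1}u\|\le|u|$. It follows that $|\cdot|$ is a Euclidean norm and that

$$|u|\le\|u\|\le\beta|u|,\qquad |b(u,v)|\le\beta|u||v|. \tag{4}$$

Suppose that $\eta M\beta^2\le2(1-\theta)$ for some $\theta\in(0,1)$, and put $\Delta_k=x_{k+1}-x_k$. Then $b(\Delta_k,v)=-\eta\langle\nabla F(x_k),v\rangle$, and smoothness gives $F(x_{k+1})\le F(x_k)-\theta|\Delta_k|^2/\eta$. By convexity,

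$$b(\Delta_k,x_j-x_k)\ge\eta\,(F(x_k)-F(x_j))\ge\theta|\Delta_k|^2\qquad\text{for all }j>k. \tag{5}$$

## 3. MAIN RESULTS

We present the lower bound, then the upper bound, and finally their consequences for the perturbed algorithms.

### 3.1. Construction of long trajectories

**Proposition 1** *For every $a>0$, there are $c_0>0$ and $r_0$ with the following property. Suppose that $\alpha J$ has at least $r\ge r_0$ singular values, counted with multiplicity, that are at least $a$. Let $P=\mathrm{Id}+\alpha J$, $\beta=\|P\|$, and $M,\eta>0$. Then there are a $C^\infty$, strongly convex, $M$-smooth function $F$ with minimizer $x^*$ and a point $x_0\ne x^*$ such that the trajectories of both Eq. (1) and Eq. (2) stay within distance $3\beta\|x_0-x^*\|$ of $x^*$ and have finite initial pieces of length*

$$L\ge\beta^{-1}e^{c_0r^2}\|x_0-x^*\|. \tag{6}$$

The full proof is in Appendix A. We describe where the square in the exponent comes from.

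**Proof (Outline)** Let $\Gamma$ move uniformly on circles in several planes, with frequencies $\omega_j$. For suitable planes,

$$b(\dot\Gamma(\tau),\Gamma(\tau+s)-\Gamma(\tau))=G(s):=\sum_jw_j\psi(\omega_js),\qquad \psi(s)=\sin s+a(1-\cos s),$$

where the weights $w_j>0$ are determined by the radii. If $G>0$ on $(0,T]$, then $\Gamma$ restricted to $[0,T]$ is a reparametrized trajectory for a strongly convex function.

The term $a(1-\cos s)$ comes from the perturbation. It allows us to choose $O(n)$ integer frequencies whose sum is positive except at and just before multiples of $2\pi$, where the deficit is $O(2^{-n})$. Because this deficit is so small, each additional pair of frequencies can lengthen the interval of positivity by a factor $2^{n/3}$. With $n$ pairs, we reach $T=\pi2^{n^2/3}$ in dimension $O(n)$. ■

### 3.2. Matching upper bound

**Proposition 2** *For every $\beta\ge1$ and $\theta\in(0,1)$, there is $C=C(\beta,\theta)$ with the following property. Let $P$ satisfy Eq. (3), let $F$ be convex and $M$-smooth on $\mathbb R^d$, and let $\eta M\beta^2\le2(1-\theta)$. Then every finite piece of a trajectory of Eq. (2) satisfies*

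$$L\le e^{Cd^2}D. \tag{7}$$

*The same holds for Eq. (1), with $C=C(\beta,1/2)$.*

The full proof is in Appendix B. It uses only Eqs. (4) and (5).

**Proof (Outline)** We divide the trajectory into epochs during which the convex hull of its future, slightly thickened, loses at most half of its volume. A packing argument shows that the half-space condition (5) holds approximately in both time directions on most short pieces of an epoch. A Fourier estimate then produces chords at successively finer scales that are almost orthogonal with respect to $b$.

Obtaining $k$ such chords costs a factor $e^{O(kd)}$ in the ratio $L/D$. We then repeat the argument inside a smaller piece, whose velocity is on average almost orthogonal to the chords already found. There can be at most $d$ independent chords, so the total cost is $e^{O(d^2)}$. ■

### 3.3. Consequences for the perturbed algorithms

**Gradient flow and Euler discretization:** In Proposition 1, we have $D\le6\beta\|x_0-x^*\|$. Combining the two propositions therefore determines the worst case.

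**Proposition 3** *Fix $0<a\le a'$ and $\theta\in(0,1)$. Suppose that $\|\alpha J\|\le a'$ and that at least $d/2$ singular values of $\alpha J$ are at least $a$. Let $\Lambda$ be the supremum of $L/D$ over convex $M$-smooth functions and nonconstant finite pieces of trajectories of Eq. (1), with $P=\mathrm{Id}+\alpha J$. Then*

$$\log\Lambda=\Theta(d^2)\qquad(d\to\infty).$$

*The same holds for Eq. (2) with any $0<\eta\le2(1-\theta)/(M\|P\|^2)$. Both statements remain true for the class of $C^\infty$ strongly convex $M$-smooth functions. The implied constants depend only on $a$, $a'$, and $\theta$.*

For even $d$, the matrix $J$ generated in Algorithm 1 of Futami et al. (2021) is an orthogonal skew-symmetric matrix plus noise. With their noise level, the squared Frobenius norm of the noise tends to $10^{-4}$ in probability. Hence all singular values lie in $[1/2,3/2]$ with probability tending to one, and Proposition 3 applies for every fixed $\alpha\ne0$.

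**Euler-leapfrog discretization:** This method has an auxiliary variable $y_k$ and a parameter $c>0$. With $\vartheta=1-\eta/c$, it reads

$$u_k=x_k-\tfrac{\eta\alpha}{c}Jy_k,\qquad y_{k+1}=\vartheta\,(y_k-\eta\alpha J\nabla F(u_k)),\qquad x_{k+1}=u_k-\eta\nabla F(u_k).$$

**Proposition 4** *Let $F$ be convex and $M$-smooth, $\|\alpha J\|\le a'$, and $\eta\max(M,1/c)(1+a'/2)^4\le1$. Then every finite piece of the sequence $(u_k,y_k)$ satisfies Eq. (7), with $C$ depending only on $a'$.*

**Proof** Eliminating $x_k$ shows that $(u_k,y_k)$ follows Eq. (2) in $\mathbb R^{2d}$, for the objective $F(u)+\|y\|^2/(2c)$ and the matrix

$$P=\begin{pmatrix}\mathrm{Id}+\vartheta(1-\vartheta)\alpha^2J^\top J&\vartheta\alpha J\\ \vartheta\alpha J&\mathrm{Id}\end{pmatrix}.$$

The off-diagonal part is skew-symmetric and $0\le\vartheta<1$. Thus Eq. (3) holds with $\beta=(1+a'/2)^2$, and Proposition 2 applies with $\theta=1/2$. ■

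## 4. DISCUSSION AND RELATED WORK

We compare our results with earlier work on path length and on skew-symmetric perturbation, and then state their limitations.

### 4.1. Relation to self-contracted curves

The closest earlier work concerns the unperturbed flow, whose trajectories are self-contracted curves. The $\exp(O(d\log d))$ bound of Manselli and Pucci (1991) tracks the mean width of the convex hull of the remaining trajectory. Daniilidis et al. (2015) extended the method to nonsmooth curves, and Gupta et al. (2021) obtained a bound of the same order for gradient descent with small steps. We borrow the use of nested hulls from these works. Proposition 1 shows that their bound cannot survive the perturbation.

Stepanov and Teplitskaya (2017) proved finite length for bounded curves that are self-contracted in any finite-dimensional norm. Daniilidis et al. (2019) treated a metric relaxation whose parameter is below $1/d$, and showed that a weaker cone condition allows infinite length in $\mathbb R^3$. Our perturbation need not shrink with $d$. Ryu (2026) showed that the Nesterov flow can travel an infinite distance to a minimizer.

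### 4.2. Relation to spectral analysis of the perturbation

Work on choosing $J$ has studied the spectrum of the linearized dynamics (Hwang et al., 1993; Lelièvre et al., 2013; Futami et al., 2021) and, more recently, the discretized sampler (Zhu et al., 2026). Our results concern whole trajectories for nonquadratic objectives, and they do not use these analyses.

In particular, we do not use Proposition 4 of Futami et al. (2021), which states exponential decay of $\|x(t)-x^*\|$ with prefactor one. A larger prefactor is needed even for quadratics. For $F(x)=(x_1^2+9x_2^2)/2$ and $\alpha J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the perturbed Hessian is diagonalizable, but $\frac{d}{dt}\|x\|^2=14$ at $x=(4,-1)$.

### 4.3. Relation to known techniques

Our passage from a curve to a convex function follows Durand-Cartagena and Lemenant (2019), who combined a change of time with convex extension theorems for the unperturbed flow. The use of geometrically spaced frequencies is familiar from Weierstrass functions and snowflake embeddings (Assouad, 1983). The multiplier in Lemma 5 is in the spirit of Zames and Falb (1968), and the symmetric body in Lemma 7 comes from the averaging argument of Stein (1956).

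### 4.4. Condition number and limitations

Long trajectories require poor conditioning. If $F$ is $m$-strongly convex, then along Eq. (1),

$$\tfrac{d}{dt}\sqrt{F(x)-F(x^*)}\le-\sqrt{m/2}\,\|\nabla F(x)\|.$$

This standard argument (see Gupta et al., 2021) gives $L\le\beta\sqrt{M/m}\,\|x_0-x^*\|$. Proposition 3 identifies the best bound that is independent of $M/m$.

The lower bound is asymptotic. Our constant $c_0$ is very small, and the objective is chosen after $J$, so the example does not describe typical problems. The upper bound is relative to the diameter, which may exceed the initial distance to a minimizer. For the Euler-leapfrog method, we prove only the upper bound.

## 5. CONCLUSION

For a bounded skew-symmetric perturbation with at least half of its singular values bounded below, the worst-case ratio of path length to diameter on smooth convex objectives is $\exp(\Theta(d^2))$. The order is the same for every fixed nonzero strength and exceeds that of the unperturbed flow. It remains open how the constant in the exponent depends on the strength, and what the sharp order is for perturbations of low rank.

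## Appendix A. Analysis of the construction (Proof of Proposition 1)

We may assume $a\le1$. Put $q=\lceil e^{5+20/a}\rceil$ and $\psi(s)=\sin s+a(1-\cos s)$.

### A.1. A trigonometric sum that stays positive

**Lemma 1** *For every sufficiently large $n$, depending on $a$, there is a sum $G(s)=\sum_jw_j\psi(\omega_js)$ of at most $4nq^2$ terms, with $w_j,\omega_j>0$, such that*

$$G(s)>0\ \text{ for }\ 0<s\le T:=\pi2^{n^2/3},\qquad \sum_jw_j/\omega_j\le4,\qquad \sum_jw_j\omega_j\ge1.$$

**Proof** We use the classical inequalities $0\le\sum_{l=1}^N\sin(ls)/l\le2$, valid for all $N$ and $0\le s\le\pi$ (Jackson, 1911; Gronwall, 1912).

*The basic sum.* The function $g(s)=\sum_{l=1}^{q^2}\psi(ls)/l$ has three properties:

1. $g(s)\ge-\min(2,q^2|s|)$ for all $s$.
2. $g\ge0$ on $[0,\pi]$, and $g(s)\ge s$ on $[0,q^{-2}]$.
3. $g(s)\ge18$ for $1/q\le|s|\le\pi$.

The first two follow from the sine terms alone. For the third, sums of $\cos(ls)$ over consecutive $l$ are bounded in absolute value by $1/|\sin(s/2)|\le\pi q$. Summation by parts gives $|\sum_{q<l\le q^2}\cos(ls)/l|\le\pi$. Since $\sum_{q<l\le q^2}1/l\ge\log q-1$, we obtain $g(s)\ge a(\log q-5)-2\ge18$.

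*Integer frequencies.* Let $G_0(s)=\sum_{j=0}^n2^{-j}g(q^js)$. We claim that

$$G_0(s)\ge s\quad(0\le s\le\pi),\qquad G_0(s)\ge|s|-7\cdot2^{-n}\quad(|s|\le\pi). \tag{8}$$

For $0<|s|\le\pi$, let $k\ge0$ be the least integer with $q^k|s|\ge1/q$. Then $q^k|s|\le\pi$. By property 1, the terms with $j<k$ sum to at least

$$-2^{-k}\sum_{i\ge1}2^i\min(2,q^{2-i})\ge-12\cdot2^{-k},$$

and the terms with $j>k$ sum to at least $-2\cdot2^{-k}$.

If $k\le n$, property 3 gives $G_0(s)\ge4\cdot2^{-k}\ge|s|$. If $k>n$, then $|s|<q^{-n-1}$ and $G_0(s)\ge-6\cdot2^{-n}\ge|s|-7\cdot2^{-n}$. In this case, property 2 also gives $G_0(s)\ge s$ when $s>0$. This proves Eq. (8).

*Frequencies near one.* Put $\delta=2^{-n/3}$ and

$$G_1(s)=\frac1{8n}\sum_{l=1}^n\big[\psi((1+\delta^l)s)+\psi((1-\delta^l)s)\big]=\frac1{4n}\sum_{l=1}^n\big[\cos(\delta^ls)\,\psi(s)+a(1-\cos\delta^ls)\big].$$

Set $G=G_0+G_1$. If $\bar s\in[-\pi,\pi]$ is congruent to $s$ modulo $2\pi$, then $|\psi(s)|\le2|\bar s|$. Hence Eq. (8) gives $G(s)\ge s/2$ on $[0,\pi]$, and

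$$G(s)\ge\frac a{4n}\sum_{l=1}^n(1-\cos\delta^ls)-7\cdot2^{-n}\qquad\text{for all }s.$$

For $\pi<s\le T=\pi\delta^{-n}$, some $l\in\{1,\dots,n\}$ satisfies $\pi\delta<\delta^ls\le\pi$, and so $1-\cos\delta^ls\ge2\delta^2$. Thus

$$G(s)\ge\frac a{2n}2^{-2n/3}-7\cdot2^{-n}>0$$

for large $n$.

There are $(n+1)q^2+2n\le4nq^2$ terms, and one has $w_j=\omega_j=1$. Finally, for $n\ge3$,

$$\sum_jw_j/\omega_j\le\frac{\pi^2}6\sum_{j\ge0}(2q)^{-j}+\frac12\le4.\qquad■$$

### A.2. A curve on a torus

Consider the real canonical form of $\alpha J$. An invariant plane with singular value $s\ge a$ has a basis $e,f$ with

$$b(e,e)=b(f,f)=1,\qquad b(e,f)=-b(f,e)=s.$$

Distinct planes are orthogonal for $b$ in both orders. Group these planes in pairs. In each pair, replace $f$ by $(a/s)f+\sqrt{1-a^2/s^2}\,e'$, where $e'$ is a basis vector of the other plane. This gives at least $\lfloor r/4\rfloor$ mutually $b$-orthogonal planes. Each can be identified with $\mathbb C$ so that $b(u,v)=\operatorname{Re}(\bar uv)+a\operatorname{Im}(\bar uv)$.

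Take $n=\lfloor r/(16q^2)\rfloor$, with $r_0$ large enough for Lemma 1. Assign a plane to each term of $G$, and define

$$\Gamma(\tau)=\big(\sqrt{w_j/\omega_j}\;e^{i\omega_j\tau}\big)_j,\qquad 0\le\tau\le T.$$

Direct computation gives

$$b(\dot\Gamma(\tau),\Gamma(\tau+s)-\Gamma(\tau))=G(s),\qquad b(\dot\Gamma,-\Gamma)=a\sum_jw_j. \tag{9}$$

The norm $|\Gamma|$ is a positive constant that is at most $2$, and $|\dot\Gamma|^2=G'(0)=:v\ge1$. The curve is injective because $G>0$ on $(0,T]$.

### A.3. Construction of the objective

We use the following theorem of Azagra and Mudarra (2017). Suppose that a value $f_y$ and a vector $p_y$ are assigned to each point $y$ of a subset of $\mathbb R^d$. Suppose also that, for some $M_0>0$ and all $y,y'$ in the subset,

$$\mathcal D(y',y):=f_{y'}-f_y-\langle p_y,y'-y\rangle\ge\|p_{y'}-p_y\|^2/(2M_0).$$

Then some convex $M_0$-smooth function on $\mathbb R^d$ has these values and gradients.

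For a large $\lambda$, assign

$$f_{\Gamma(\tau)}=e^{-\lambda\tau}v/\lambda,\qquad p_{\Gamma(\tau)}=-e^{-\lambda\tau}P^{-1}\dot\Gamma(\tau),\qquad f_0=0,\qquad p_0=0.$$

By Eq. (9), $\mathcal D(\Gamma(\tau+s),\Gamma(\tau))=e^{-\lambda\tau}\Phi(s)$, where $\Phi(s)=G(s)+v(e^{-\lambda s}-1)/\lambda$. Let $H=\sup|G''|$. We have $G(s)\ge vs-Hs^2/2$ and $e^{-y}-1+y\ge y^2/(2+\max(y,0))$. Therefore

$$\Phi(s)\ge s^2\Big(\frac v{2/\lambda+v/H}-\frac H2\Big)\qquad\text{for }s\le v/H,$$

and the coefficient is positive when $\lambda>2H/v$. On $[v/H,T]$, the function $G$ is bounded below by a positive constant, so $\Phi\ge G-v/\lambda$ is too when $\lambda$ is large. For large $\lambda$, both

$$\mathcal D(\Gamma(\tau),0)=e^{-\lambda\tau}v/\lambda\qquad\text{and}\qquad\mathcal D(0,\Gamma(\tau))=e^{-\lambda\tau}\Big(a\sum_jw_j-v/\lambda\Big)$$

are also positive.

Fix such a $\lambda$. The points and vectors are bounded and Lipschitz in $\tau\in[0,T]$. Hence there is $\epsilon\in(0,1]$ such that, for all pairs,

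$$\mathcal D(y',y)\ge\epsilon\,(\|y'-y\|^2+\|p_{y'}-p_y\|^2).$$

After we subtract the values and gradients of $\epsilon\|y\|^2/2$, the extension theorem applies with $M_0=2/\epsilon$. Adding the quadratic back gives a strongly convex function $F$ with Lipschitz gradient, the assigned data, and minimizer $0$.

Put $x_0=\Gamma(0)$, and let $\tau(t)$ solve $\dot\tau=e^{-\lambda\tau}$ with $\tau(0)=0$. Then $x(t)=\Gamma(\tau(t))$ solves Eq. (1) and reaches $\Gamma(T)$ in finite time. By Eq. (4), this piece lies in the ball of radius $\beta\|x_0\|$ about $0$, and $\|x_0\|\le2\beta$. Its length satisfies

$$L\ge T>\beta^{-1}2^{n^2/3}\|x_0\|. \tag{10}$$

Three adjustments complete the proof.

First, add to $F$ a large multiple of the squared distance to that ball. This leaves the piece unchanged and places $\{F\le2F(x_0)\}$ inside the ball of radius $2\beta\|x_0\|$.

Second, convolve $F$ with a narrow, even, smooth probability kernel of compact support. Strong convexity and smoothness are preserved, while values, gradients, and the minimizer change by arbitrarily small amounts. By continuous dependence and lower semicontinuity of length, the strict bound in Eq. (10) persists, with $\|x_0-x^*\|$ in place of $\|x_0\|$. The new sublevel set at $x_0$ lies within distance $3\beta\|x_0-x^*\|$ of $x^*$, so the entire trajectory does too.

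Third, replace $F$ by $\epsilon'F$ for a small $\epsilon'>0$. This makes the function $M$-smooth and only reparametrizes the flow. The iterates of Eq. (2) become Euler iterates for the previous function with step $\epsilon'\eta$. For small $\epsilon'$, they stay in the sublevel set, and they converge to the flow on bounded time intervals as $\epsilon'\to0$. Thus they satisfy the same length bound.

Since $n\ge r/(32q^2)$, Eq. (6) follows. ■

## Appendix B. Analysis of the path length (Proof of Proposition 2)

It suffices to treat Eq. (2). The statement for the flow then follows by letting $\eta\to0$, because the Euler polygons converge uniformly on bounded time intervals and length is lower semicontinuous.

Take a finite sequence satisfying Eq. (5). Delete zero steps and interpolate by $x(k+\tau)=x_k+\tau\Delta_k$ for $0\le\tau\le1$. In this appendix, lengths and diameters are measured in $|\cdot|$, which changes $L/D$ by a factor of at most $\beta$. Constants depend only on $\beta$ and $\theta$.

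For a closed time interval $I$, we write $L(I)$ and $D(I)$ for the length and diameter of the corresponding arc. A *chord* of $I$ is a nonzero vector $\xi=x(t)-x(s)$ with $s,t\in I$, and $\hat\xi=\xi/|\xi|$. A *block* is an interval with distinct integer endpoints. For a function $\nu\ge0$, we write $\nu(I)=\int_I\nu$. A *family* of intervals is finite, with disjoint interiors.

### B.1. Basic inequalities

Put $\sigma=1/(16\beta)$. A list of nonzero vectors $\xi_1,\dots,\xi_k$ is *triangular* if $|b(\hat\xi_l,\hat\xi_j)|\le\sigma^{l-j}$ whenever $l>j$.

**Lemma 2** *A triangular list has at most $d$ members.*

**Proof** The matrix with entries $(4\beta)^{l-j}b(\hat\xi_l,\hat\xi_j)$ has rank at most $d$. Its diagonal entries are $1$, and its other entries have modulus at most $4^{-|l-j|}$. It is strictly diagonally dominant and therefore invertible. ■

For $I=[s,t]$, define

$$A(I)=\int_Ib(\dot x(\tau),x(t)-x(\tau))\,d\tau,\qquad e_I(\tau)=\max_{\tau'\in I}b(\dot x(\tau),x(\tau)-x(\tau'))\ge0,$$

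and put $E(I)=\int_Ie_I$ and $W(I)=A(I)+E(I)$. The quantity $E(I)$ measures how far the half-space condition is from holding in both time directions. For a family of subintervals $I_i\subset I$, we have $\sum_iE(I_i)\le E(I)$.

**Lemma 3** *Let $s=t_0<\dots<t_N=t$, $I_i=[t_{i-1},t_i]$, and $v_i=x(t_i)-x(t_{i-1})$. Then*

$$A(I)-\sum_iA(I_i)=\sum_{i<N}b(v_i,x(t)-x(t_i))=\sum_{i<l}b(v_i,v_l).$$

**Proof** On $I_i$, write $x(t)-x(\tau)=(x(t_i)-x(\tau))+(x(t)-x(t_i))$ and integrate. ■

**Lemma 4** *We have $|x(t)-x(\tau)|^2\le W(I)$ for $\tau\in I$, and hence $D(I)^2\le4W(I)$. Every chord $\xi$ of $I$ satisfies $\int_I|b(\dot x,\xi)|\le4\beta W(I)$.*

**Proof** For $z\in x(I)$, the function $f_z=b(\dot x,z-x)+e_I$ is nonnegative on $I$. Therefore

$$|x(t)-x(\tau)|^2=\int_\tau^tb(\dot x,x(t)-x(\tau))\le\int_\tau^tf_{x(t)}\le W(I).$$

It follows that $\int_If_z=W(I)+b(x(t)-x(s),z-x(t))\le2\beta W(I)$. Finally, $|b(\dot x,z-z')|\le f_z+f_{z'}$. ■

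The next estimate has an exponent strictly below one. This is what later allows us to find new directions at finer scales.

**Lemma 5** *There are $\gamma\in(0,1)$ and $C_1\ge1$ such that every partition of $I$ into $N$ intervals satisfies*

$$W(I)\le C_1N^\gamma\Big(E(I)+\sum_iA(I_i)\Big).$$

**Proof** Use the notation of Lemma 3, and let $Y=E(I)+\sum_iA(I_i)$. For $j\le i$,

$$b(v_i,x(t_i)-x(t_j))\le A(I_i)+\int_{I_i}e_I.$$

Choose $\gamma<1$ so close to $1$ that $\varphi:=\arctan\beta+(1-\gamma)\pi/2<\pi/2$. Write $(1-z)^{\gamma-1}=\sum_{u\ge0}p_uz^u$. The coefficients are positive and decreasing, with $p_0=1$. By summation by parts, $\sum_{l\le i}p_{i-l}v_l$ is a convex combination of the vectors $x(t_i)-x(t_j)$ with $j<i$. Hence

$$Y\ge\sum_{l\le i}p_{i-l}\,b(v_i,v_l)=\int(1-z)^{\gamma-1}\Psi(z),\qquad \Psi(z)=\sum_{i,l}b(v_i,v_l)z^{l-i},$$

where we integrate over the unit circle with normalized arc length.

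Let $u$ and $u'$ be the real and imaginary parts of $\sum_lv_lz^l$. Then $\operatorname{Re}\Psi=|u|^2+|u'|^2$ and $\operatorname{Im}\Psi=b(u,u')-b(u',u)$, so $|\operatorname{Im}\Psi|\le\beta\operatorname{Re}\Psi$. Also, $|\arg(1-z)^{\gamma-1}|\le(1-\gamma)\pi/2$. Taking real parts gives

$$Y\ge\cos\varphi\int|1-z|^{\gamma-1}|\Psi|\ge0.$$

On the circle, $|\sum_{j=1}^{N-1}z^{-j}|\le\min(N,2/|1-z|)\le2N^\gamma|1-z|^{\gamma-1}$. Thus Lemma 3 gives

$$W(I)-Y=\int\Big(\sum_{j=1}^{N-1}z^{-j}\Big)\Psi(z)\le\frac{2N^\gamma Y}{\cos\varphi}.$$

Take $C_1=1+2/\cos\varphi$. ■

### B.2. Finding one more direction

**Lemma 6** *There is a constant $K\ge8$ with the following property. Let $\nu\ge0$ be constant on each step, and suppose that*

$$A(I)>KE(I),\qquad A(I)\ge(12\beta\,\nu(I))^2.$$

*Then there is a family of intervals $I''\subset I$ with $\sum A(I'')\ge A(I)/K$. Each $I''$ comes with an interval $I'\subset I$ and a chord $\xi$ of $I'$ such that*

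$$\nu(I')\le|\xi|,\qquad E(I'')\le|\xi|^2,\qquad A(I'')\ge(12\beta\,\nu'(I''))^2,$$

*where $\nu'=\sigma^{-1}(\nu+|b(\dot x,\hat\xi)|)$.*

**Proof** Since $\gamma<1$, we can choose an integer $N\ge34\beta^2$ such that, with $C_2=8C_1N^\gamma$,

$$\Big(\frac{12\beta\cdot34\beta^2}{\sigma N}\Big)^2\le\frac1{9NC_2}. \tag{11}$$

Set $K=4C_2$.

*Choice of $I'$.* Partition $I$ from left to right. At the current left endpoint $s$, let $s^+=\min(\lfloor s\rfloor+1,\max I)$. Let $t\ge s$ be the largest point of $I$ with $D([s,t])\ge\nu([s,t])$. If $t>s$, take the piece $[s,t]$ and call it *wide*. Otherwise, take the piece $[s,s^+]$ and call it *narrow*. Both sides of the defining inequality are linear in $t$ on $[s,s^+]$. Hence every piece contains $[s,s^+]$, and the partition is finite.

Every narrow piece has $D\le\nu$. By continuity, so does every wide piece that is not the last piece. By Lemmas 3 and 4, the sum of $A$ over the pieces is at least

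$$A(I)-\beta\nu(I)\sqrt{2A(I)}\ge7A(I)/8.$$

Narrow pieces are segments, for which $A=D^2/2$. They contribute at most $\nu(I)^2/2\le A(I)/8$. Wide pieces with $A\le KE/8$ also contribute at most $A(I)/8$. The remaining wide pieces $I'$ therefore satisfy $\sum A(I')\ge A(I)/2$.

*Choice of $I''$.* Fix one of these pieces. Put $A'=A(I')$ and $\ell=D(I')$, and choose a chord $\xi$ with $|\xi|=\ell$. We have $\nu(I')\le\ell$ and $E(I')\le2A'/C_2\le A'$. By Lemma 4, $\ell^2\le8A'$, and the function

$$\chi=\ell\nu+|b(\dot x,\xi)|+e_{I'}$$

satisfies $\ell^2\le\chi(I')\le17\beta A'$.

Cut $I'$ into $n_0=\lceil A'/(2\beta\ell^2)\rceil\le9A'/\ell^2$ intervals of equal $\chi$-mass. By Lemma 3, their values of $A$ sum to at least $A'-(n_0-1)\beta\ell^2\ge A'/2$. Cut each into $N$ intervals $I''$ of equal $\chi$-mass. Summing Lemma 5 over the $n_0$ intervals gives

$$\sum A(I'')\ge4A'/C_2-E(I')\ge2A'/C_2.$$

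Keep those with $A(I'')\ge\ell^2/(9NC_2)$. The others contribute at most $A'/C_2$, so the kept intervals contribute at least $A'/C_2$.

Each kept interval has $\chi(I'')\le34\beta^2\ell^2/N$. This gives $E(I'')\le\ell^2$ and $\nu'(I'')\le34\beta^2\ell/(\sigma N)$. Eq. (11) now gives the required bound on $A(I'')$. Summing over all $I'$ yields $\sum A(I'')\ge A(I)/(2C_2)\ge A(I)/K$. ■

### B.3. Analysis of one epoch

Fix a block, relabeled as $[0,n]$, with length $L$ and diameter $D$. Define the nested convex bodies

$$\mathcal C_l=\operatorname{conv}\{x_l,\dots,x_n\}+\{u:|u|\le D^2/L\}.$$

An *epoch* is a block $[s,t]\subset[0,n]$ with $\operatorname{vol}\mathcal C_s\le2\operatorname{vol}\mathcal C_t$. We have $\operatorname{vol}\mathcal C_0/\operatorname{vol}\mathcal C_n\le(1+L/D)^d$. Grouping indices by $\lfloor\log_2\operatorname{vol}\mathcal C_l\rfloor$ therefore covers $[0,n]$ by at most $Q$ epochs and at most $Q$ single steps, whenever

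$$Q\ge2+d\log_2(1+L/D). \tag{12}$$

Write $n_\epsilon=(12/\epsilon)^d$.

**Lemma 7** *On every epoch $Z=[s,t]$, there is a function $\mu\ge0$ with the following properties.*

*(a) Every chord $\xi$ of $[s,n]$ satisfies $|b(\dot x,\xi)|\le12^d\mu$ on $Z$.*

*(b) $\mu(Z)\le2A(Z)+(6\beta+n_\theta)D^2$.*

*(c) For each $\epsilon\in(0,1]$, there are at most $2n_\epsilon^2$ times, called $\epsilon$-marks, such that $E(I)\le(3\epsilon/\theta)\mu(I)$ for every $I\subset Z$ with no $\epsilon$-mark in its interior.*

**Proof** By Fubini's theorem, the average of $\operatorname{vol}(\mathcal C_t\cap(2z-\mathcal C_t))$ over $z\in\mathcal C_t$ is $2^{-d}\operatorname{vol}\mathcal C_t$. Choose $z\in\mathcal C_t$ such that the symmetric body $S=(\mathcal C_t-z)\cap(z-\mathcal C_t)$ has at least this volume. Let $\|\cdot\|_S$ be the norm with unit ball $S$. On step $k$, set $\mu=\mu_k:=\max_{u\in S}b(\Delta_k,u)$.

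Suppose that points of $\mathcal C_s$ have mutual $S$-distances at least $\epsilon\le1$. The translates of $(\epsilon/2)S$ centered at them have disjoint interiors and lie in a translate of $(1+\epsilon/2)\mathcal C_s$. Their number is therefore at most $2^{d+1}(1+2/\epsilon)^d\le n_\epsilon$. In particular, every segment in $\mathcal C_s$ can be cut into at most $n_\epsilon$ pieces of $S$-length at most $\epsilon$. Taking $\epsilon=1$ proves (a).

Call a step $k$ of $Z$ *$\epsilon$-long* if $\theta|\Delta_k|^2>\epsilon\mu_k$. For such a step, Eq. (5) gives $\|x_j-x_k\|_S>\epsilon$ for every $j>k$. Thus there are at most $n_\epsilon$ such steps.

For (b), Eq. (5) and the inclusion $z-S\subset\mathcal C_t$ give $\mu_k\le b(\Delta_k,z-x_k)+\beta|\Delta_k|D^2/L$. Summing over $s\le k<t$, we obtain

$$\mu(Z)\le A(Z)+b(x_t-x_s,z-x_t)+\tfrac12\sum_k|\Delta_k|^2+\beta D^2.$$

Here $|z-x_t|\le2D$. Separating the $\theta$-long steps gives $\sum_k|\Delta_k|^2\le\mu(Z)+n_\theta D^2$. This proves (b).

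For (c), use a maximal separated set to cover $\mathcal C_s$ by at most $n_\epsilon$ closed $S$-balls of radius $\epsilon$. For each ball visited during $Z$, mark the last time in $Z$ at which the curve is in it. Also cut each $\epsilon$-long step into at most $n_\epsilon$ pieces of $S$-length at most $\epsilon$, and mark their endpoints. There are at most $n_\epsilon(n_\epsilon+2)\le2n_\epsilon^2$ marks.

Suppose that $I$ has no interior mark. If $I$ lies in an $\epsilon$-long step, then $e_I\le\epsilon\mu$. Otherwise, its interior meets no such step. Take interior points $\tau,\tau'$ of $I$, with $\tau$ in step $k$. The last visit to a ball containing $x(\tau')$ occurs at a time $\tau''\ge\max I$, and $\|x(\tau'')-x(\tau')\|_S\le2\epsilon$. Eq. (5) gives $b(\Delta_k,x(\tau'')-x_k)\ge0$. Hence

$$b(\Delta_k,x(\tau)-x(\tau'))\le|\Delta_k|^2+2\epsilon\mu_k\le3\epsilon\mu_k/\theta.$$

Taking the supremum over $\tau'$ and integrating proves (c). ■

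**Lemma 8** *There is $R=e^{O(d)}$, with $R\ge1$, such that the following holds. For every epoch $Z=[s,t]$, there are $k\ge1$ and a triangular list of chords $\xi_1,\dots,\xi_k$ of $[s,n]$ with*

$$|\xi_i|\ge R^{-k}D([s,n]),\qquad \int_Z|b(\dot x,\xi_i)|\le R^kD^2.$$

**Proof** We take $R=12^dR_0$, where $R_0=e^{O(d)}$ is large enough for the estimates below. If $\mu(Z)\le R_0D^2$, take $k=1$ and a longest chord of $[s,n]$, and apply Lemma 7(a).

Now suppose that $\mu(Z)>R_0D^2$. Put $\epsilon_j=\theta(2K)^{-j-1}/24$. We construct families $\mathcal F_j$ of subintervals of $Z$, and write $A_j$ and $E_j$ for the sums of $A$ and $E$ over $\mathcal F_j$.

Cut $Z$ at the $\epsilon_0$-marks, and let $\mathcal F_0$ consist of the pieces with $A>0$. By Lemmas 3 and 7,

$$A_0\ge A(Z)-2n_{\epsilon_0}^2\beta D^2\ge\frac{\mu(Z)}4,\qquad E_0\le\frac{\mu(Z)}{16K}\le\frac{A_0}{2K}.$$

Each $I\in\mathcal F_j$ will carry a triangular list of chords $\xi_1,\dots,\xi_j$ of $Z$ such that

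$$E(I)\le|\xi_i|^2\ \ (1\le i\le j),\qquad A(I)\ge(12\beta\nu(I))^2,\quad\text{where }\nu=\sum_{i=1}^j\sigma^{i-j-1}|b(\dot x,\hat\xi_i)|. \tag{13}$$

For $j=0$, the list is empty. To form $\mathcal F_{j+1}$, apply Lemma 6 to each $I\in\mathcal F_j$ with $A(I)>KE(I)$, and append the new chord $\xi$ to the list. The extended list is triangular, because

$$|b(\xi,\hat\xi_i)|\le\int_{I'}|b(\dot x,\hat\xi_i)|\le\sigma^{j+1-i}\nu(I')\le\sigma^{j+1-i}|\xi|.$$

Lemma 6 and the monotonicity of $E$ preserve Eq. (13). Moreover, $A_{j+1}\ge(A_j-KE_j)/K$.

By Lemma 2, $\mathcal F_{d+1}$ is empty. Hence there is a first $k\in\{1,\dots,d\}$ with $E_k>A_k/(2K)$. Then $A_k\ge(2K)^{-k}A_0$, and so

$$E_k>(2K)^{-k-1}\mu(Z)/4.$$

By Lemma 7(c), the members of $\mathcal F_k$ with no interior $\epsilon_k$-mark contribute at most $(2K)^{-k-1}\mu(Z)/8$ to $E_k$. There are at most $2n_{\epsilon_k}^2$ other members. One of them therefore has

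$$E(I)\ge\frac{(2K)^{-k-1}\mu(Z)}{16\,n_{\epsilon_k}^2}\ge R_0^{-k}\mu(Z),$$

since $\log n_{\epsilon_k}=O(kd)$. By Eq. (13), its chords satisfy

$$R_0^{-k}D^2\le R_0^{-k}\mu(Z)\le|\xi_i|^2\le D^2.$$

These inequalities and Lemma 7(a) give both claims. ■

### B.4. Combining the scales

Put $h=6d$. For a parameter $V$, define

$$Q=2+d\log_2(1+2V^h),\qquad U=8dQR^2.$$

Since $Q$ grows only logarithmically in $V$, we can choose $V=e^{O(d)}$ with $V\ge2U^2\sigma^{-d}$. In particular, $V\ge4Q$. We prove that every block satisfies $L<2V^hD$, which gives Eq. (7).

Suppose instead that a block $Z_0$ has $L(Z_0)\ge2V^hD(Z_0)$. Put $\Lambda_j=V^{h+1-j}$. We construct nested blocks

$$Z_0\supset B_1\supset Z_1\supset\dots\supset B_h\supset Z_h$$

and functions $\rho_j\ge0$, starting from $\rho_0=0$, such that

$$L(Z_j)\ge2\Lambda_{j+1}D(Z_j),\qquad \rho_j(Z_j)\le L(Z_j)/2. \tag{14}$$

**Choice of $B_j$:** From $Z_{j-1}$, repeatedly remove the shortest terminal block satisfying $L\ge\Lambda_jD$, until none exists. The remainder has length at most $\Lambda_jD(Z_{j-1})\le L(Z_{j-1})/2$. By Eq. (14), some removed block $B_j$ satisfies

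$$\rho_{j-1}(B_j)\le L(B_j). \tag{15}$$

Write $L_j=L(B_j)$ and $D_j=D(B_j)$. By minimality, every proper terminal block of $B_j$ has $L<\Lambda_jD$. Since the first step has length at most $D_j$, we also have $\Lambda_jD_j\le L_j\le2\Lambda_jD_j$.

**Choice of $Z_j$:** Eq. (12) holds for $B_j$, so $B_j$ has an epoch $Z_j$ with

$$L(Z_j)\ge(L_j-QD_j)/Q\ge L_j/(2Q).$$

This gives the first part of Eq. (14). The terminal block of $B_j$ that begins where $Z_j$ begins has diameter at least $L(Z_j)/(2\Lambda_j)\ge D_j/(4Q)$. Lemma 8 therefore supplies a triangular list of $k_j\in\{1,\dots,d\}$ chords $\xi_{j,i}$ of $B_j$ with

$$|\xi_{j,i}|\ge U^{-k_j}D_j,\qquad \sum_i\int_{Z_j}|b(\dot x,\hat\xi_{j,i})|\le U^{k_j}D_j.$$

Define

$$\phi_j=\Lambda_jU^{-k_j}\sum_i|b(\dot x,\hat\xi_{j,i})|,\qquad \rho_j=(\rho_{j-1}+\phi_j)/U.$$

Then $\phi_j(Z_j)\le L_j$. With Eq. (15), this gives $\rho_j(Z_j)\le2L_j/U\le L(Z_j)/2$, which completes the construction.

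**Orthogonality between levels:** Let $l>j$. Since $\rho_{l-1}\ge U^{j-l}\phi_j$, Eq. (15) gives $\phi_j(B_l)\le2U^{l-j}\Lambda_lD_l$. Hence, for all $i$ and $i'$,

$$|b(\hat\xi_{l,i'},\hat\xi_{j,i})|\le\frac{U^{k_j}\phi_j(B_l)}{\Lambda_j|\xi_{l,i'}|}\le2U^{k_j+k_l}(U/V)^{l-j}.$$

If $l-j\ge k_j+k_l$, this is at most $2(U^2/V)^{l-j}\le\sigma^d$.

The open intervals $(j-k_j,j+k_j)$, for $1\le j\le h$, cover $(0,h+1)$. By the finite Vitali covering lemma, we can select pairwise disjoint ones of total length at least $(h+1)/3$. The selected levels satisfy $\sum_jk_j\ge(h+1)/6>d$, and any two of them, $j<l$, satisfy $l-j\ge k_j+k_l$.

Concatenate their lists in increasing order of level. The first $d+1$ chords form a triangular list, which contradicts Lemma 2. ■
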